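# A Sharper Achievability Bound and a Matching Low-Load Converse for Type-Based Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a finite-blocklength achievability bound on the total variation error of type-based unsourced multiple access over the Gaussian channel. The bound consists of a few one-dimensional Gaussian integrals per active message. For the six types evaluated by Krishnan, Okumus, Ngo, and Durisi, it lowers the required energy per bit by 1.5 to 4.7 dB and lies within 1.7 dB of a converse that holds for all codes. For large payloads and bounded spectral efficiency, it improves on their bound by at least 1.33 dB for every type, and by at least 3 dB at low load. At sufficiently low load, it equals the error of the best code up to a vanishing term, which determines the minimum energy to second order. For Zipf types, it attains the minimum energy per bit asymptotically at every bounded spectral efficiency, whereas the earlier bound is loose by a factor polynomial in the number of active messages.

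## I. Introduction

In many sensing and learning systems, the receiver needs to know which messages were sent and by how many devices, but not who sent them. Type-based unsourced multiple access (TUMA) models this task. All users share a codebook, and the receiver estimates the empirical distribution, or type, of their messages.

TUMA was formulated in [4]. It combines type-based multiple access [3] with the unsourced multiple access (UMA) model of [2], in which colliding messages count as errors. Krishnan, Okumus, Ngo, and Durisi [1, Th. 1] gave a random-coding bound on its total variation error, based on minimum-distance decoding and Gallager's $\rho$-trick. To our knowledge, theirs is the best available bound for this problem.

Later work covers neighboring models. Nested $\rho$-tricks are used in [5] for UMA with two received power levels, and [6] decodes multiplicities under orthogonal signaling. For equal-power users with individual codebooks, single-user energy efficiency is asymptotically achievable at low user density [7]. In sparse regression, [8] gives the exact-recovery threshold for unequal amplitudes, [9] describes their successive recovery, and [10] reduces variable selection to scalar tests by sample splitting. None of these gives a finite-blocklength bound for the model of [1].

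*Contributions:* We prove a new achievability bound (Theorem 1) and establish three properties of it.

- It is asymptotically optimal among all codes: to second order at low load, for arbitrary types (Theorem 2), and to first order at any bounded spectral efficiency for Zipf types (Theorem 4).
- It asymptotically needs less energy than [1, Th. 1] for every type and target error. The saving is a factor of at least $e/2$ in general and at least $2$ at low load (Theorem 3).
- Together with a refinement for messages sent by one user (Corollary 1), it improves every TUMA value reported in [1]. One type that appears there to be harder than UMA needs strictly less energy than any UMA code.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x^+=\max\{x,0\}$. We write $g$ for a standard Gaussian variable, $\phi$ for its density, and $Q$ for its tail function. The norm of a standard Gaussian vector in $\mathbb R^d$ is $\chi_d$. We abbreviate the parameters $\mathrm K_{\rm a}$ and $\mathrm M_{\rm a}$ of [1] as $K$ and $L$.

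## II. System Model

There are $K$ active users, who send $L$ distinct messages $W_1,\dots,W_L\in[M]$. Message $W_m$ is sent by $n_m$ users, where $1\le n_1\le\dots\le n_L$ and $\sum_m n_m=K$. With a common encoder $\xi:[M]\to\mathbb R^N$, the receiver observes
$$\mathbf Y=\sum_{m=1}^L n_m\,\xi(W_m)+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_N).$$
The multiplicity vector $\mathbf n$ has entry $n_m$ in position $W_m$ and zeros elsewhere. It belongs to the set $\mathfrak P$ of nonnegative integer vectors of length $M$ with sum $K$ and $L$ nonzero entries.

**Definition 1 (TUMA Code).** An $(M,N,P,\epsilon)$ code is an encoder with $\|\xi(w)\|^2\le NP$ for all $w$, together with a decoder $\psi:\mathbb R^N\to\mathfrak P$, such that
$$\frac1{2K}\,\mathbb E\|\mathbf n-\psi(\mathbf Y)\|_1\le\epsilon .$$
Here $W_1,\dots,W_L$ are drawn uniformly without replacement.

Averaging over the message labels excludes a decoder that simply outputs a fixed $\mathbf n$. Both our bound and that of [1] hold on average over a random codebook for each fixed labeling, so both apply to Definition 1. The energy per bit is $E_{\rm b}/N_0=NP/(2\log_2M)$.

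## III. A Random-Coding Bound for TUMA

**Theorem 1 (Random-Coding Bound).** Fix $P'\in(0,P)$, $\gamma,\kappa\in(0,1)$, and integers $h\ge1$ and $0\le\ell\le L$. Let $v_m=n_m\sqrt{P'}$ and $\Delta_j=\sum_{m\le j}v_m^2$, and fix $\Delta\ge\Delta_\ell$. If the constants $\beta$, $a$, and $\zeta$ below are positive, there is an $(M,N,P,\epsilon)$ code with
$$\epsilon\le\frac1K\sum_{m=1}^L d_m+p_0+p_1+3\gamma. \tag{1}$$
Here,
$$d_m=\min\Big\{n_mq_m+\mathbb E[J]+(h-1)\mathbb P[J>n_m-h],\ \ n_m+\mathbb E\big[J\,\mathbb 1\{2J>h\}\big]\Big\}, \tag{2}$$
$$q_m=\mathbb E\left[\frac1{1+\exp\big(\lambda[(U_m^+/\theta)^2-1]\big)}\right], \tag{3}$$
with $U_m=v_m\zeta+\sqrt{1+v_m^2}\,g$ and $J=\lfloor\tau|g|+1/2\rfloor$. Furthermore, $p_0=L\,\mathbb P[\chi_N^2>NP/P']$ and
$$p_1=2^L\max_{t\in[L-\ell]}\exp\left(-\frac{(N-L)\big((x_t-y_t)^+\big)^2}{2(1+x_t^2+y_t^2)}\right), \tag{4}$$
$$x_t=\sqrt{\frac{\max\{\Delta_{\ell+t},\Delta\}-\Delta_\ell}{1+\Delta_\ell}},\qquad y_t=\sqrt{e^{2t(\lambda+\log(L/\gamma))/\beta}-1},$$
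with $p_1=0$ if $\ell=L$. Finally,
$$\lambda=\log\frac M{\gamma\kappa},\qquad \beta=(1-\kappa^2)(N-L-1),\qquad \theta=\sqrt{\frac{2\lambda NP}{\beta P'}},$$
$$\zeta=\frac{z^2-bu}{\sqrt{z^2+u^2}},\qquad \tau=\frac{\sqrt{a^2+u^2+b^2}}{a^2\sqrt{P'}},$$
where $s=\sqrt{2\log(4/\gamma)}$, $b=\sqrt L+s$, $a=\sqrt N-b$, $z=\sqrt{N-L}-s/\sqrt2$, and $u=(\sqrt N+b)\sqrt\Delta$.

The parameter $\Delta$ bounds the power of the undecoded messages. Roughly,
$$q_m\approx Q\Big(n_m\sqrt{NP/(1+\Delta)}-\sqrt{2\log M}\Big),$$
which is the miss probability of a single user in noise of variance $1+\Delta$. The variable $J$ bounds the error in an estimated multiplicity.

The proof does not enumerate multiplicity vectors. The decoder samples a set of messages with probability proportional to a negative power of its least-squares residual. Impostor messages then factor out of the expected weight. Once $\Delta$ is controlled, each transmitted message can be analyzed separately through an exactly Gaussian statistic.

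Several ingredients are borrowed: subspace decoding [11], the analysis of randomized decoders by Jensen's inequality [12], exponential weighting of least-squares fits [13], and the leave-one-out method (see, e.g., [14]).

*Proof of Theorem 1.* We begin with four lemmas, which are proved in the appendices. Let $\mathbf G_1,\dots,\mathbf G_M,\mathbf Z$ be independent $\mathcal N(\mathbf 0,\mathbf I_N)$ vectors, and let
$$\mathbf Y=\sum_{m=1}^Lv_m\mathbf G_m+\mathbf Z. \tag{5}$$
For $\mathcal S\subseteq[M]$ with $|\mathcal S|\le L$, regress $\mathbf Y$ on $(\mathbf G_m)_{m\in\mathcal S}$. Denote the residual by $\mathbf R_{\mathcal S}$ and the coefficients by $\hat v^{\mathcal S}_m$, with $\hat v_m^{\mathcal S}=0$ for $m\notin\mathcal S$. Draw $\hat{\mathcal S}$ among these sets with probability proportional to
$$w(\mathcal S)=e^{-\lambda|\mathcal S|}\,\|\mathbf R_{\mathcal S}\|^{-\beta}. \tag{6}$$
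Let $\mathfrak F$ be the family of sets $\mathcal S\subseteq[L]$ with $\sum_{m\in[L]\setminus\mathcal S}v_m^2\le\Delta$.

The first two lemmas show that $\hat{\mathcal S}$ is likely to contain no impostor and to leave little power undecoded.

**Lemma 1.** $\mathbb P[\hat{\mathcal S}\not\subseteq[L]]\le\gamma$.

*Proof.* See Appendix A.

**Lemma 2.** $\mathbb P[\hat{\mathcal S}\subseteq[L],\ \hat{\mathcal S}\notin\mathfrak F]\le\gamma+p_1$.

*Proof.* See Appendix B.

The next lemma controls all the fits in $\mathfrak F$ at once.

**Lemma 3.** There is an event $\mathcal A$, determined by $\mathbf G_1,\dots,\mathbf G_L,\mathbf Z$ and of probability at least $1-\gamma-p_0$, on which $a^2\le\|\mathbf G_m\|^2\le NP/P'$ for all $m\in[L]$, and, for all $\mathcal S\in\mathfrak F$,
$$\langle\mathbf Z,\mathbf R_{\mathcal S}\rangle\ge\zeta\|\mathbf R_{\mathcal S}\|,\qquad \sum_{m\le L}(v_m-\hat v_m^{\mathcal S})^2\le\frac{u^2+b^2}{a^2}. \tag{7}$$

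*Proof.* See Appendix C.

The last lemma decouples the messages. Let $\mathcal G=\mathcal A\cap\{\hat{\mathcal S}\in\mathfrak F\}$. Let $\check n_m$ be the integer nearest to $\hat v_m^{\hat{\mathcal S}}/\sqrt{P'}$, and set $E_m=|\check n_m-n_m|$ for $m\in[L]$.

**Lemma 4.** For $m\in[L]$ and every nondecreasing $f\ge0$,
$$\mathbb P[\mathcal G,\ m\notin\hat{\mathcal S}]\le q_m,\qquad \mathbb E\big[\mathbb 1\{\mathcal G,\ m\in\hat{\mathcal S}\}f(E_m)\big]\le\mathbb E[f(J)].$$

*Proof.* See Appendix D.

*1) Codebook Generation:* Set $\xi(m)=\sqrt{P'}\,\mathbf G_m$ if this vector meets the power constraint, and $\xi(m)=\mathbf 0$ otherwise.

*2) Decoder:* The decoder draws $\hat{\mathcal S}$ according to (6) and sets $\tilde n_m=\check n_m\mathbb 1\{\check n_m\ge h\}$ for all $m\in[M]$. It outputs an element $\hat{\mathbf n}$ of $\mathfrak P$ nearest to $\tilde{\mathbf n}$ in $\ell_1$ distance. Since $\mathbf n\in\mathfrak P$,
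$$\frac1{2K}\|\mathbf n-\hat{\mathbf n}\|_1\le\frac1K\|\mathbf n-\tilde{\mathbf n}\|_1. \tag{8}$$

*3) Error Analysis:* By symmetry, assume $W_m=m$. On $\mathcal A$, the channel output equals (5). By Lemmas 1–3, the complement of $\mathcal G$ contributes at most $p_0+p_1+3\gamma$ to the error.

On $\mathcal G$, the vector $\tilde{\mathbf n}$ is supported on $[L]$. A message $m\in[L]\setminus\hat{\mathcal S}$ has $|\tilde n_m-n_m|=n_m$. For $m\in\hat{\mathcal S}$, we have both
$$|\tilde n_m-n_m|\le E_m+(h-1)\mathbb 1\{E_m>n_m-h\},$$
$$|\tilde n_m-n_m|\le n_m+E_m\mathbb 1\{2E_m>h\}.$$
The first holds because $\check n_m<h$ implies $E_m\ge n_m-h+1$. The second holds because $\tilde n_m>2n_m$ implies $E_m>\check n_m/2\ge h/2$.

Lemma 4 now gives $\mathbb E[\mathbb 1\{\mathcal G\}|\tilde n_m-n_m|]\le d_m$. With (8), this proves (1) on average over the codebook and the decoder's random seed. Some realization of the two is therefore a deterministic code satisfying (1). ∎

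Messages sent by a single user can be tested a second time against the residual, as in [15], with a lower threshold.

**Corollary 1.** In Theorem 1, let $h=1$ and let $\ell\ge1$ be the number of messages with $n_m=1$. Set $\varrho=\sqrt{P'/(1+\ell P')}$. For any $\theta'>0$ and $x=(\varrho\sqrt{N-L}-\theta')/\sqrt{1-\varrho^2}$, there is a code with
$$\epsilon\le\frac{\ell Q(x)+\ell P'/8+MQ(\theta')}K+\sum_{m>\ell}q_m+2LQ\Big(\frac1{2\tau}\Big)+p_0+p_1+3\gamma. \tag{9}$$

*Proof.* Before projecting onto $\mathfrak P$, keep the estimates on $\hat{\mathcal H}=\{m:\tilde n_m\ge2\}$. Reset every other estimate to $\mathbb 1\{\langle\mathbf G_m,\mathbf R_{\hat{\mathcal H}}\rangle\ge\theta'\|\mathbf R_{\hat{\mathcal H}}\|\}$.

Let $\mathcal H=[L]\setminus[\ell]$. By Lemmas 1–4, $\hat{\mathcal H}=\mathcal H$ with correct multiplicities, except with probability at most the sum of the last five terms of (9). By (8), it remains to count the errors of the tests against $\mathbf R_{\mathcal H}$.

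An inactive message passes with probability $Q(\theta')$. For $m\le\ell$, work in the orthogonal complement of the codewords in $\mathcal H$, which has dimension $d=N-L+\ell$. There, $\mathbf G_m$ and $\mathbf R_{\mathcal H}$ are jointly Gaussian with correlation $\varrho$ in each coordinate. The normalized statistic is thus distributed as $\varrho\chi_d+\sqrt{1-\varrho^2}\,g$, with independent terms.

The miss probability is therefore $\mathbb E\,Q\big((\varrho\chi_d-\theta')/\sqrt{1-\varrho^2}\big)$. Expand to second order around $\mathbb E\chi_d\ge\sqrt{N-L}$. Since $|Q''|\le1/4$, $\operatorname{Var}\chi_d\le1$, and $\varrho^2/(1-\varrho^2)\le P'$, the result is at most $Q(x)+P'/8$. ∎

## IV. Tightness of the Bound

Let $\epsilon^*(P)$ be the infimum of the error over all codes, including those designed for the given $n_1,\dots,n_L$. Let $\bar\epsilon(P)$ and $\epsilon_0(P)$ be the bounds in Theorem 1 and in [1, Th. 1], each optimized over its parameters and capped at $1$.

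The following converse is the standard list-decoding form of the minimum-energy argument of [16].

**Proposition 1.**
$$\epsilon^*(P)\ge\sum_{m=1}^L\frac{n_m}K\,Q\left(n_m\sqrt{NP}-Q^{-1}\Big(\frac L{M-L+1}\Big)\right), \tag{10}$$
provided that $M\ge 2L$.

*Proof.* The error is at least $\sum_m(n_m/K)\,\mathbb P[W_m\notin\mathcal L]$, where $\mathcal L$ is the support of $\psi(\mathbf Y)$. Condition on all messages except $W_m$. Let $\alpha_w$ be the probability that $w\in\mathcal L$ when the $m$th signal is removed from the channel. Since $|\mathcal L|=L$, we have $\sum_w\alpha_w\le L$. The Neyman–Pearson lemma gives
$$\mathbb P[w\in\mathcal L\mid W_m=w]\le Q\big(Q^{-1}(\alpha_w)-n_m\sqrt{NP}\big).$$
The right side is increasing and concave in $\alpha_w$. Averaging over the $M-L+1$ possible values of $w$ proves (10). ∎

Write $k=\log M$. In the rest of this section, we consider sequences of systems with
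$$k\to\infty,\qquad \log L=o(k),\qquad Lk=O(N). \tag{11}$$
The type and the power may vary arbitrarily along the sequence. Define the *effective load*
$$\mu=\sum_{m=1}^L\min\{n_m^2P,\ k/N\}.$$
It never exceeds the spectral efficiency $Lk/N$, and it can be much smaller.

**Theorem 2 (Optimality at Low Load).** Assume (11), $\log L=o(\sqrt k)$, and $\mu\sqrt k\to0$. Then $\epsilon^*(P)$ and $\bar\epsilon(P)$ both equal
$$\sum_{m=1}^L\frac{n_m}K\,Q\big(n_m\sqrt{NP}-\sqrt{2k}\big)+o(1). \tag{12}$$

For $\epsilon\in(0,1)$, let $n_\epsilon$ be the least $n$ such that more than $\epsilon K$ users send messages of multiplicity at most $n$. Let $t_<$ and $t_=$ be the fractions of users whose messages have multiplicity below $n_\epsilon$ and equal to $n_\epsilon$. For a fixed type with $t_<<\epsilon$, and $k^{3/2}=o(N)$, inverting (12) shows that the minimum power $P^*$ satisfies
$$n_\epsilon\sqrt{NP^*}=\sqrt{2k}+Q^{-1}\Big(\frac{\epsilon-t_<}{t_=}\Big)+o(1).$$
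The minimum energy is thus set by a quantile of the multiplicities.

**Theorem 3 (Gain for Every Type).** Assume (11). For every fixed $c>2/e$,
$$\bar\epsilon(cP)\le\epsilon_0(P)+o(1).$$
If $\mu\to0$, the same holds for every fixed $c>1/2$.

**Theorem 4 (Zipf Types).** Assume (11) and $L\to\infty$. Let the multiplicities be $\lfloor L/i\rfloor$, $i\in[L]$, and fix $\epsilon\in(0,1)$. The minimum energy per bit over all codes, and the energy per bit required by Theorem 1, both equal
$$(1+o(1))\frac{\log2}{n_\epsilon^2}=\Theta(L^{-2\epsilon}).$$
The bound of [1] requires $E_{\rm b}/N_0\ge2\log2-o(1)$.

The proofs use two more lemmas. The first evaluates (1). Its hypothesis (13) is the usual multiple-access condition for decoding the strong messages while treating the others as noise (cf. [8], [9]).

**Lemma 5.** Assume (11). Choose $\gamma=\kappa=1/k$ and
$$P'=P\Big(1+\sqrt{2\log(Lk)/N}\Big)^{-2},\quad \nu=\sqrt{k/(NP')},\quad h=\lceil\nu/2\rceil,\quad \Delta=\Delta_\ell+k^{-3/4}.$$
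Suppose that $\Delta_\ell=O(1)$ and that, for some fixed $\eta>0$,
$$\frac{\Delta_{\ell+t}-\Delta_\ell}{1+\Delta_\ell}\ge(1+\eta)\big(e^{2tk/N}-1\big),\qquad t\in[L-\ell]. \tag{13}$$
Let $\bar\theta=\theta\sqrt{1+(\log k)/\lambda}$ and $L_\nu=|\{m:n_m\ge\nu\}|$. Then
$$\bar\epsilon(P)\le\sum_m\frac{n_m}K\,Q\left(\frac{v_m\zeta-\bar\theta}{\sqrt{1+v_m^2}}\right)+O\Big(\frac1k+\frac{\nu L_\nu}{K\sqrt k}\Big), \tag{14}$$
and the remainder is $O(k^{-1/2})$. Moreover:

(a) For fixed $\delta>0$, the $Q$-factor is $e^{-\Omega(k)}$ uniformly over all $m$ with $v_m^2\ge(1+\delta)(1+\Delta_\ell)2k/N$.

(b) If $\mu\to0$, the hypotheses hold for some $\ell$ with $\Delta_\ell\le3\mu$.

*Proof.* See Appendix E.

The code parameters $P',\gamma,\kappa,h$ in Lemma 5 do not depend on the multiplicities. Hence, one ensemble and one decoding rule serve all types.

**Lemma 6.** Call a nonempty $\mathcal S\subseteq[L]$ *weak* if $D=\sum_{m\in\mathcal S}n_m^2$ satisfies
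$$\frac N2\min\Big\{\frac{PD}2,\ \log\Big(1+\frac{2PD}e\Big)\Big\}\le\log\frac{M^{|\mathcal S|}}{|\mathcal S|!}.$$
At every blocklength, $\epsilon_0(P)\ge\min\big\{1,\ \frac1K\sum_{\mathcal S\text{ weak}}\sum_{m\in\mathcal S}n_m\big\}$. In particular,
$$\epsilon_0(P)\ge\sum_m\frac{n_m}K\,\mathbb 1\{n_m^2NP\le4k\}. \tag{15}$$

*Proof.* See Appendix F.

*Proof of Theorem 2.* Since $\log L=o(\sqrt k)$, we have $Q^{-1}(L/(M-L+1))=\sqrt{2k}+o(1)$. So (10) gives the lower bound.

If $n_L^2NP<k$, the sum in (12) is $1-o(1)$ and the upper bound is trivial. Otherwise $\mu\ge k/N$, so $k^{3/2}=o(N)$. Apply Lemma 5(b). Each of $\Delta$, $b^2/N$, $bu/N$, $s/\sqrt N$, and $P/P'-1$ is then $o(k^{-1/2})$. Consequently,
$$\zeta=\sqrt N\big(1+o(k^{-1/2})\big),\qquad\bar\theta=\sqrt{2k}+o(1).$$
The $Q$-factors in (14) and (12) therefore differ by $o(1)$, uniformly over $n_m^2NP\le9k$. For all other $m$, both are $e^{-\Omega(k)}$. ∎

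*Proof of Theorem 3.* Let $\tilde P=2P/e$ and $D_j=\sum_{m\le j}n_m^2$. Choose $\ell\in\{0,\dots,L\}$ to minimize
$$\Psi(j)=\frac N2\log(1+\tilde PD_j)-j\log\frac ML.$$
Since $\Psi(\ell)\le\Psi(0)=0$, the set $[\ell]$ is weak or empty. Hence $\epsilon_0(P)\ge\sum_{m\le\ell}n_m/K$. The same inequality and (11) give $\tilde PD_\ell=O(1)$.

From $\Psi(\ell+t)\ge\Psi(\ell)$ we obtain, uniformly in $t$,
$$\frac{\tilde P(D_{\ell+t}-D_\ell)}{1+\tilde PD_\ell}\ge(1-o(1))\big(e^{2tk/N}-1\big).$$
At power $cP$, Lemma 5 uses $P'=\alpha\tilde P$ with $\alpha\to ce/2>1$. Replacing $\tilde P$ by $P'$ multiplies the left side by $1+(\alpha-1)/(1+\alpha\tilde PD_\ell)$, which is bounded away from $1$. So (13) holds. Its case $t=1$ shows that Lemma 5(a) applies to every $m>\ell$. Thus $\bar\epsilon(cP)\le\sum_{m\le\ell}n_m/K+o(1)$.

If $\mu\to0$ and $c>1/2$, use Lemma 5(b) at power $cP$. Part (a) then applies to every $m$ with $n_m^2NP>4k$, and the claim follows from (15). ∎

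*Proof of Theorem 4.* We have $K=L\log L+O(L)$. Suppose $x\to\infty$ and $x=o(L)$. Summing the harmonic series shows that messages of multiplicity above $x$ carry $L(\log(L/x)+\gamma_{\rm E}+o(1))$ users, where $\gamma_{\rm E}$ is Euler's constant. Hence $n_\epsilon=\Theta(L^\epsilon)$. For fixed $r>0$, the fraction of users on messages of multiplicity at most $rn_\epsilon$ is
$$\epsilon+\frac{\log r+o(1)}{\log L}. \tag{16}$$

Fix $c>1$ and take $\sqrt{NP}=c^2\sqrt{2k}/n_\epsilon$. Then $\mu=O(Lk/(Nn_\epsilon))\to0$, and Lemma 5(a) applies whenever $n_m>n_\epsilon/c$. Since $\nu L_\nu\le L$, the remainder in (14) is $o(1/\log L)$. By (16) with $r=1/c$, eventually $\bar\epsilon(P)<\epsilon$.

Now take $\sqrt{NP}\le\sqrt{2k}/(c^2n_\epsilon)$. The $Q$-factor in (10) is $1-e^{-\Omega(k)}$ whenever $n_m\le cn_\epsilon$. By (16) with $r=c$, eventually $\epsilon^*(P)>\epsilon$. Letting $c\downarrow1$ proves the first claim.

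Finally, at least $L/2$ messages have multiplicity one. If $NP\le4k-2\log2$, every pair of them is weak. Since $L^2/K\to\infty$, Lemma 6 gives $\epsilon_0(P)=1$ eventually. ∎

## V. Numerical Results

We use the parameters of [1]: $N=38400$, $M=2^{128}$, and $\epsilon=0.05$. The multiplicities are obtained by rounding $100$ times a Zipf distribution with exponent one. Entries that round to zero are not counted in $L$. In the table, the last three columns give $E_{\rm b}/N_0$ in dB.

| Zipf support | $(L,K)$ | Messages with $n_m=1$ | Our $NP$ | Reported in [1] | This paper | Converse (10) |
|---|---|---|---|---|---|---|
| 80 | (40, 92) | 27 | 242 | 1.51 | **−0.24** | −1.34 |
| 60 | (42, 98) | 28 | 243 | 1.44 | **−0.22** | −1.36 |
| 50 | (44, 102) | 30 | 246 | 1.40 | **−0.17** | −1.34 |
| 30 | (30, 100) | 14 | 205 | 1.30 | **−0.96** | −1.70 |
| 10 | (10, 100) | 0 | 16.7 | −7.11 | **−11.85** | −13.52 |
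| 2 | (2, 100) | 0 | 0.26 | −27.32 | **−29.93** | −31.52 |

The first four rows use Corollary 1 and the last two use Theorem 1. Appendix G lists the parameters and intermediate values. For the fourth row, [1] lists $K=102$, while the rounding gives $100$.

By (15), the bound of [1] cannot go below $2\log2$, or about $1.42$ dB, in the first four rows. This explains the plateau in [1, Fig. 1]. Two of the reported values are slightly below this floor, and we have kept them as reported.

For UMA with $L=K=100$, (10) shows that every code needs $NP>205.7$. The type in the fourth row is achievable with $NP=205$. It is therefore strictly cheaper to transmit than the UMA type, although the achievability values plotted in [1] suggest the opposite order.

## VI. Conclusion

We obtained a TUMA achievability bound that treats each message as a single-user problem. It improves on [1] at all the reported TUMA operating points and, asymptotically, for every type. It is asymptotically optimal at low load and for Zipf types.

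We do not claim that it is the smaller bound for every finite parameter choice; for example, it requires $L<N-1$. As in [1], the decoder is not computationally efficient. We have not determined the optimal energy for a fixed error at nonvanishing effective load.

## Appendix A: Proof of Lemma 1

Let $I(p)=\int_0^{\pi/2}\sin^p\varphi\,d\varphi$ for $p>0$. Substituting $\sin\varphi=e^{-x^2/(2p)}$ gives
$$\sqrt p\,I(p)=\int_0^\infty e^{-x^2/2}\sqrt{\frac{x^2/p}{e^{x^2/p}-1}}\,dx,$$
which is increasing in $p$.

Take $|\mathcal S|<L$ and $j\notin\mathcal S\cup[L]$, and condition on $\mathbf Z$ and all codewords except $\mathbf G_j$. Then $\|\mathbf R_{\mathcal S\cup\{j\}}\|=\|\mathbf R_{\mathcal S}\|\sin\varphi$. Here $\varphi$ is the angle between $\mathbf R_{\mathcal S}$ and a uniformly random line in dimension $N-|\mathcal S|$. Its density is proportional to $\sin^p\varphi$, with $p=N-|\mathcal S|-2\ge N-L-1$. Therefore,
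$$\mathbb E[\sin^{-\beta}\varphi]=\frac{I(p-\beta)}{I(p)}\le\sqrt{\frac p{p-\beta}}\le\frac1\kappa.$$
Adding an impostor thus multiplies the expected weight by at most $e^{-\lambda}/\kappa=\gamma/M$.

Let $\Sigma$ be the total weight and $\Sigma_0$ the weight of the subsets of $[L]$. Adding impostors one at a time and summing over all impostor sets gives
$$\mathbb E[\Sigma\mid\mathbf Z,\mathbf G_1,\dots,\mathbf G_L]\le(1+\gamma/M)^M\Sigma_0\le e^\gamma\Sigma_0.$$
By Jensen's inequality, $\mathbb P[\hat{\mathcal S}\subseteq[L]]=\mathbb E[\Sigma_0/\Sigma]\ge e^{-\gamma}\ge1-\gamma$. ∎

## Appendix B: Proof of Lemma 2

We use Gaussian concentration: a $C$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/(2C^2)}$. We also use $\sqrt{d-1}\le\mathbb E\chi_d\le\sqrt d$.

Let $\mathcal H=[L]\setminus[\ell]$. Fix $\mathcal S\subseteq[L]$ with $\mathcal S\notin\mathfrak F$, and set $\mathcal T=\mathcal H\setminus\mathcal S$ and $t=|\mathcal T|$. Then $t\ge1$ and
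$$\sum_{m\in\mathcal T}v_m^2\ge\max\{\Delta_{\ell+t},\Delta\}-\Delta_\ell.$$

Condition on the codewords in $\mathcal S$. Their orthogonal complement has dimension $d\ge N-L+1$. In this space, $\mathbf R_{\mathcal S}=\mathbf A+\mathbf B$, where $\mathbf A$ is the projection of $\sum_{m\in\mathcal T}v_m\mathbf G_m$. The vector $\mathbf B$ is independent of $\mathbf A$ and isotropic Gaussian, with variance $\sigma^2\le1+\Delta_\ell$ per coordinate.

The component of $\mathbf R_{\mathcal S}$ along $\mathbf A$ is $\sigma(x\chi_d+g)$ for a constant $x\ge x_t$. The remaining component has norm $\sigma\chi'_{d-1}\ge\|\mathbf R_{\mathcal S\cup\mathcal T}\|$. The variables $\chi_d$, $g$, and $\chi'_{d-1}$ are independent.

Set $V=x_t\chi_d+g-y_t\chi'_{d-1}$. If $V\ge0$, then $\|\mathbf R_{\mathcal S}\|^2\ge(1+y_t^2)\|\mathbf R_{\mathcal S\cup\mathcal T}\|^2$, which is equivalent to
$$w(\mathcal S)\le(\gamma/L)^t\,w(\mathcal S\cup\mathcal T). \tag{17}$$
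The variable $V$ is $\sqrt{1+x_t^2+y_t^2}$-Lipschitz. For $x_t>y_t$, its mean is at least $(x_t-y_t)\sqrt{N-L}$. By concentration and a union bound, (17) holds for all such $\mathcal S$ except with probability $p_1$.

In that case, sum (17) over $\mathcal S$. These sets have total weight at most $(1+\gamma/L)^L-1\le e^\gamma-1$ times that of the sets $\mathcal S'$ with $\mathcal H\subseteq\mathcal S'\subseteq[L]$. The two families are disjoint, so the first is sampled with probability at most $1-e^{-\gamma}\le\gamma$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathsf G=[\mathbf G_1,\dots,\mathbf G_L]$. Split $\mathbf Z=\mathbf Z_\parallel+\mathbf Z_\perp$ along the column space of $\mathsf G$. Let $\mathcal A$ be the event that the $L$ active codewords meet the power constraint and
$$\sigma_{\min}(\mathsf G)\ge a,\qquad\sigma_{\max}(\mathsf G)\le\sqrt N+b,\qquad\|\mathbf Z_\parallel\|\le b,\qquad\|\mathbf Z_\perp\|\ge z.$$
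Each of these four inequalities fails with probability at most $e^{-s^2/2}=\gamma/4$. For the singular values, with thresholds $\sqrt N\mp(\sqrt L+s)$, this is [17, Th. II.13]. The third follows from Gaussian concentration. The fourth follows from Chernoff's bound: for $0<y\le1$,
$$\mathbb P[\chi_d\le y\sqrt d]\le e^{-d(y^2-1-2\log y)/2}\le e^{-d(1-y)^2}.$$
The claimed bounds on $\mathbb P[\mathcal A]$ and $\|\mathbf G_m\|$ follow.

Assume $\mathcal A$ and fix $\mathcal S\in\mathfrak F$. Let $\Pi$ project onto the span of the codewords in $\mathcal S$, and let $\mathbf X=(\mathbf I-\Pi)\mathsf G\mathbf v$, where $\mathbf v=(v_1,\dots,v_L)^{\mathsf T}$. Then $\|\mathbf X\|\le u$. Since $\mathbf X$ lies in the column space of $\mathsf G$, also $|\langle\mathbf Z,\mathbf X\rangle|\le bu$. From $\mathbf R_{\mathcal S}=(\mathbf I-\Pi)\mathbf Z+\mathbf X$ we get
$$y:=\langle\mathbf Z,\mathbf R_{\mathcal S}\rangle\ge z^2-bu>0,\qquad\|\mathbf R_{\mathcal S}\|^2\le y+bu+u^2.$$
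Because $y/\sqrt{y+bu+u^2}$ increases with $y$, the first part of (7) follows.

Finally, $\mathsf G(\mathbf v-\hat{\mathbf v}^{\mathcal S})=\mathbf X-\Pi\mathbf Z$. The two terms are orthogonal, so the squared norm is at most $u^2+b^2$. Together with $\sigma_{\min}(\mathsf G)\ge a$, this gives the second part. ∎

## Appendix D: Proof of Lemma 4

*Missed messages.* Let $\mathfrak F_0=\{\mathcal S\in\mathfrak F:m\notin\mathcal S\}$, which we may assume nonempty. Draw $\mathcal S'$ from $\mathfrak F_0$ with probability proportional to $w$, and put $\Lambda=w(\mathcal S'\cup\{m\})/w(\mathcal S')$. Let $\mathbb P'$ and $\mathbb E'$ be conditional on the codebook and the noise. By Jensen's inequality,
$$\mathbb P'[\hat{\mathcal S}\in\mathfrak F_0]\le\frac{\sum_{\mathfrak F_0}w(\mathcal S)}{\sum_{\mathfrak F_0}\big(w(\mathcal S)+w(\mathcal S\cup\{m\})\big)}=\frac1{1+\mathbb E'\Lambda}\le\mathbb E'\Big[\frac1{1+\Lambda}\Big]. \tag{18}$$

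The vector $\tilde{\mathbf G}=(\mathbf G_m-v_m\mathbf Z)/\sqrt{1+v_m^2}$ is standard Gaussian. It is independent of $\big(\mathbf Z+v_m\mathbf G_m,(\mathbf G_j)_{j\ne m}\big)$, which determines all the weights and residuals in $\mathfrak F_0$. Hence it is independent of $\mathbf e=\mathbf R_{\mathcal S'}/\|\mathbf R_{\mathcal S'}\|$, and $g=\langle\tilde{\mathbf G},\mathbf e\rangle$ is standard Gaussian. On $\mathcal A$, (7) gives
$$\langle\mathbf G_m,\mathbf e\rangle=v_m\langle\mathbf Z,\mathbf e\rangle+\sqrt{1+v_m^2}\,g\ge U_m.$$
Subtracting the best multiple of $\mathbf G_m$ from $\mathbf R_{\mathcal S'}$ shows that
$$\|\mathbf R_{\mathcal S'\cup\{m\}}\|^2\le\|\mathbf R_{\mathcal S'}\|^2\Big(1-\frac{\langle\mathbf G_m,\mathbf e\rangle^2}{\|\mathbf G_m\|^2}\Big).$$
Therefore, on $\mathcal A$,
$$\log\Lambda\ge\frac{\beta P'}{2NP}(U_m^+)^2-\lambda=\lambda\big[(U_m^+/\theta)^2-1\big].$$
Multiply (18) by $\mathbb 1\{\mathcal A\}$, insert this bound, drop the indicator, and take expectations. This proves the first claim.

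*Multiplicity errors.* Now draw $\mathcal S'$ from $\{\mathcal S\in\mathfrak F:m\in\mathcal S\}$ with probability proportional to $w$. Every set in this family satisfies $\mathbb P'[\hat{\mathcal S}=\mathcal S]\le\mathbb P'[\mathcal S'=\mathcal S]$. It therefore suffices to treat $\mathcal S'$.

Condition on $\mathbf G_m$. Let $H_0$ and $H_j$, $j\in[L]\setminus\{m\}$, be the coordinates of $\mathbf Z$ and $\mathbf G_j$ along $\mathbf G_m/\|\mathbf G_m\|$. They are independent standard Gaussians, and are independent of the components orthogonal to $\mathbf G_m$.

When $m\in\mathcal S$, those orthogonal components determine $\mathbf R_{\mathcal S}$ and every $\hat v_j^{\mathcal S}$ with $j\ne m$. Hence the $H$'s are independent of $\big(\mathcal S',(\hat v_j^{\mathcal S'})_{j\ne m}\big)$. The normal equation $\langle\mathbf G_m,\mathbf R_{\mathcal S'}\rangle=0$ reads
$$(\hat v_m^{\mathcal S'}-v_m)\|\mathbf G_m\|=H_0+\sum_{j\ne m}(v_j-\hat v_j^{\mathcal S'})H_j=g\sqrt{1+\sum_{j\ne m}(v_j-\hat v_j^{\mathcal S'})^2},$$
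where the last equality defines a standard Gaussian $g$. On $\mathcal A$, Lemma 3 gives $|\hat v_m^{\mathcal S'}-v_m|\le\tau\sqrt{P'}|g|$. The error after rounding is an integer not exceeding $\tau|g|+1/2$, so it is at most $J$. ∎

## Appendix E: Proof of Lemma 5

Gaussian concentration gives $p_0\le1/k$. By (11), we have $b=o(\sqrt N)$, $P'\sim P$, $\beta\sim N$, and $\lambda+\log(L/\gamma)\sim k$. It follows that
$$\zeta^2\sim\frac N{1+\Delta_\ell},\qquad\bar\theta^2\sim2k,\qquad\tau=\Theta(\nu/\sqrt k).$$

Since $tk/N$ is bounded, $y_t^2\sim e^{2tk/N}-1$ uniformly in $t$. By (13), $y_t/x_t$ is eventually bounded by a constant below $1$. Also, $x_t^2=\Omega(k^{-3/4})$. The exponent in (4) thus has magnitude $\Omega(Nk^{-3/4})=\Omega(Lk^{1/4})$, and $p_1=O(1/k)$.

Let $Q_m$ be the $Q$-factor in (14). Splitting (3) at $U_m=\bar\theta$ gives $q_m\le Q_m+1/k$. Note also that $J\le2\tau|g|$.

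Suppose $n_m\ge\nu$. Then $J>n_m-h$ implies $J\ge n_m-h+1>h-1$. The first expression in (2) gives
$$d_m\le n_mq_m+2\,\mathbb E J\le n_m(Q_m+1/k)+O(\nu/\sqrt k).$$

Suppose $n_m<\nu$. Then $v_m\zeta\le\sqrt k$ and $v_m=O(1)$, so $Q_m=1-e^{-\Omega(k)}$. If $\nu>K$, this covers all $m$, and (14) is trivial. Otherwise, note that $2J>h$ implies $|g|>\nu/(8\tau)$. The second expression in (2) gives $d_m\le n_m+Ke^{-\Omega(k)}$, and $Le^{-\Omega(k)}=O(1/k)$.

Summing over $m$ proves (14). The remainder is $O(k^{-1/2})$ because $\nu L_\nu\le K$.

For (a), the function $(v\zeta-\bar\theta)/\sqrt{1+v^2}$ increases in $v>0$. At the stated threshold, $v=O(1)$ and the function is $\Omega(\sqrt k)$.

For (b), let $\ell$ be the number of $m$ with $v_m^2\le3k/N$. Then $\Delta_\ell\le3\mu$ and $(L-\ell)k/N\le\mu$. The left side of (13) is at least $(3-o(1))tk/N$, while $e^{2tk/N}-1\sim2tk/N$. ∎

## Appendix F: Proof of Lemma 6

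The bound in [1, Eqs. (6), (11)] is a sum of nonnegative terms. For each nonempty $\mathcal S$, keep the term that has, in the notation of [1], $t=j=\sum_{m\in\mathcal S}n_m$ and $\mathcal N=[L]\setminus\mathcal S$. By [1, Eqs. (14)–(22)], it equals
$$\frac tK\Big(M'\frac{M^{|\mathcal S|}}{|\mathcal S|!}\Big)^{\rho}e^{-NE_0},\qquad E_0=\frac\rho2\log(1+y)+\frac12\log(1-\rho r).$$
Here $M'\ge1$, $y=2\omega\lambda^*>0$, and $r=y^2/(\omega(1+y))$, with
$$\omega=c_{\min}P'=2\lceil t^2/|\mathcal S|\rceil P'\le2PD.$$
The inequality uses Cauchy–Schwarz and the fact that $D$ is an integer.

We have $E_0\le\rho F/2$, where $F=\log(1+y)-r$. It suffices to show that
$$F\le\min\{\omega/4,\ \log(1+\omega/e)\},$$
since every weak set then contributes at least $t/K$.

First, $\log(1+y)\le y/\sqrt{1+y}=\sqrt{\omega r}$, so $F\le\sqrt{\omega r}-r\le\omega/4$.

Second, with $p=y/(1+y)\in(0,1)$,
$$e^{-F}(1+\omega/e)=e^r\Big(1-p+\frac{p^2}{er}\Big).$$
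If $r\ge2/e$, the minimum over $p\in[0,1]$ is $e^{r-1}/r\ge1$. If $r<2/e$, it is $e^r(1-er/4)$. The logarithm of this last expression is concave on $[0,2/e]$ and nonnegative at both endpoints. So it is at least $1$ as well. ∎

## Appendix G: Evaluation of the Bounds

In every row, $P'=P/1.033$, $\kappa=0.07$, $h=1$, and $\Delta=\Delta_\ell$. Chernoff's bound gives $p_0\le Le^{-N(0.033-\log1.033)/2}\le3.61\times10^{-5}L$.

*Rows 1–4.* Take $\gamma=10^{-5}$ and $\theta'=13.13$, so that $MQ(\theta')<0.38$. We have $L-\ell\le16$, $x_t^2\ge0.0192t$, and $y_t^2\le0.0066t$. Hence $p_1\le2^{44}e^{-61}$. For $m>\ell$, we have $v_m\zeta>26$ and $q_m<10^{-15}$. Also, $\tau<0.08$.

Apart from the first fraction and $p_0$, the terms of (9) therefore total less than $4\times10^{-5}$. In the four rows, $x$ is at least $1.047$, $1.035$, $1.034$, and $0.469$. The resulting errors are below $0.0492$, $0.0487$, $0.0499$, and $0.0498$.

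*Rows 5–6.* Take $\gamma=5\times10^{-4}$, so that $\theta<14.338$ and $2\lambda/\theta>13.8$. Linearizing the exponent in (3) at $U_m=\theta$ gives
$$q_m\le Q(x)+\frac{\phi(x)}{13.8-x}$$
for every $x<13.8$ with $x\le(v_m\zeta-\theta)/\sqrt{1+v_m^2}$. Moreover, $\mathbb EJ=2\sum_{j\ge1}Q((j-\frac12)/\tau)$.

- Row 5 has multiplicities $(3,4,4,5,6,7,9,11,17,34)$. With $\ell=4$, we get $\zeta>188.74$, $\tau<0.263$, and $\mathbb EJ<0.058$. Furthermore, $q_1\le1$, $q_2=q_3<0.142$, and all other $q_m$ and $p_1$ are below $10^{-6}$. Thus $\epsilon<0.0491$.
- Row 6 has multiplicities $(33,67)$. With $\ell=1$, we get $\zeta>191.7$, $\tau<2.062$, and $\mathbb EJ<1.65$. Furthermore, $q_1<0.039$, and $q_2$ and $p_1$ are below $10^{-6}$. Thus $\epsilon<0.048$.

*Converse.* In the six rows, $Q^{-1}(L/(M-L+1))$ exceeds $12.77$, $12.76$, $12.76$, $12.79$, $12.87$, and $13.00$. For $L=100$, it exceeds $12.70$.
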